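# A SHARP $l_1$-ORACLE INEQUALITY WITH AN OPTIMAL REGULARIZATION PARAMETER FOR THE LASSO IN MIXTURE-OF-EXPERTS REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture-of-experts (MoE) models describe heterogeneous regression data by letting both the mixture weights and the component densities vary with the covariates. We study the Lasso for $K$ soft-max-gated Gaussian experts, with $n$ observations, $p$ covariates and a $q$-dimensional response. The available $l_1$-oracle inequality needs a regularization parameter of order at least $Kq^{5/2}(\ln n)^2\sqrt{\ln p/n}$, assumes a correct model, and has a leading constant larger than one. We show that the order $\sqrt{\ln(2p)/n}$ suffices, with a factor depending only on the smallest admissible variance. Our Kullback–Leibler oracle inequality has leading constant one and allows misspecification. It contains a term quadratic in the oracle risk, which can be deleted when this risk is below an inverse power of $\ln q$, or when the regularization parameter is increased by a factor of order $\sqrt q$. Minimax lower bounds show that neither order of the regularization parameter can be improved in general.

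**2020 Mathematics Subject Classification.** 62H30, 62J07, 62C20.

## 1. Introduction

Mixture-of-experts (MoE) models, which go back to [6], represent a conditional density as a weighted sum of simple regression models, the experts. The weights are themselves functions of the covariates. When there are more covariates than observations, it is natural to add an $l_1$ penalty to the negative log-likelihood, as in the Lasso [19]. The resulting criterion is not convex, and the first statistical question is how large the regularization parameter $\lambda$ has to be.

For mixtures of Gaussian regressions with constant weights, Städler, Bühlmann and van de Geer [17] worked with $\lambda$ of order $\sqrt{\ln^3 n\,\ln(p\vee n)/n}$. Van de Geer [20] reduced this to $\sqrt{\ln p/n}$ for a fixed number of components. Meynet [12] and Devijver [3] proved $l_1$-oracle inequalities, which need neither a margin condition nor a condition on the Gram matrix, for univariate and multivariate responses respectively.

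For soft-max gates, asymptotic results are due to Khalili [7]. The non-asymptotic reference is Nguyen, Nguyen, Chamroukhi and McLachlan [13, Theorem 3.2]. Suppose that the true density $s_0$ belongs to a model with $K$ experts, responses in $\mathbb R^q$, and gating scores bounded by $A_\gamma$. Write $\Theta$ for the matrix of slopes. Their theorem states that if $\kappa\ge148$ and
$$\lambda\gtrsim \kappa\,K e^{2A_\gamma}q^{5/2}(\ln n)^2\sqrt{\ln(2p+1)/n},\tag{1.1}$$
then the Lasso $\hat s$ satisfies
$$\mathbb E\,\mathrm{KL}_n(s_0,\hat s)\le(1+\kappa^{-1})\rho+\lambda+O\Big(\frac{K^{3/2}q^{11/2}\ln n}{\sqrt n}\Big),\qquad \rho=\inf_\psi\{\mathrm{KL}_n(s_0,s_\psi)+\lambda\|\Theta\|_1\}.\tag{1.2}$$
Section 4 of [13] leaves open the optimal dependence on the model dimensions, the leading constant one, and minimax lower bounds.

We address these three questions. Our main result implies that for
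$$\lambda\gtrsim\sqrt{\ln(2p)/n},$$
with a factor independent of $K$, of $q$, and of the bounds on gates and means,
$$\mathbb E\,\mathrm{KL}_n(s_0,\hat s)\le\rho+C\big(\sqrt{\rho r_n}+r_n\big),\qquad r_n\asymp \frac{Kq^3\ln^2(nq)}{n},$$
as soon as $\rho+r_n\lesssim\ln^{-4}(2q)$. The density $s_0$ need not belong to the model. If $\lambda\gtrsim\sqrt{q\ln(2p)/n}$, no restriction on $\rho+r_n$ is needed. We prove lower bounds matching both orders of $\lambda$.

Section 2 describes the framework and Section 3 states the results. Section 4 compares them with earlier work. The proofs are in Section 5, with technical lemmas in Section 6. Section 7 concludes, and Appendix A states the results that we quote.

## 2. Notation and framework

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. The letters $C,c$ denote positive absolute constants, which may change from line to line.

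### 2.1. Soft-max-gated Gaussian experts

Let $n\ge2$ and fix $x_1,\dots,x_n\in[-1,1]^p$. The responses $Y_i\in\mathbb R^q$ are independent, with densities $s_0(\cdot|x_i)$. We fit
$$s_\psi(y|x)=\sum_{k=1}^K g_k\,\phi(y;v_k,\Omega_k^{-1}),\qquad g_k=\frac{e^{w_k}}{\sum_l e^{w_l}},\quad w_k=\gamma_{k0}+\gamma_k^\top x,\quad v_k=\beta_{k0}+\beta_kx,$$
where $\phi(\cdot\,;v,\Sigma)$ is the Gaussian density.

Put $m=K(q+1)$ and stack the $w_k$ and $v_k$ into $u=u_0+\Theta x\in\mathbb R^m$. Thus $u_0$ holds the intercepts and $\Theta\in\mathbb R^{m\times p}$ holds the slopes. We write $\eta=(u_0,\Omega_1,\dots,\Omega_K)$, $\psi=(\eta,\Theta)$, and
$$\|\eta\|=\max\{\|u_0\|_\infty,\ \max_k\|\Omega_k\|_{\rm op}\}.$$

### 2.2. Boundedness assumptions

Define the convex sets
$$\mathcal E=\{\eta:\ |\gamma_{k0}|\le A_\gamma,\ \|\beta_{k0}\|_\infty\le A_\beta,\ a_\Sigma I\preceq\Omega_k\preceq A_\Sigma I\ \text{ for all }k\},$$
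$$\mathcal C=\{\Theta:\ \|\beta_kx_i\|_\infty\le A_\beta\ \text{ for all }i,k\}.$$
The parameter set $\Psi$ is any nonempty closed subset of $\mathcal E\times\mathcal C$. The gating slopes need not be bounded.

One admissible choice is the set $\widetilde\Psi$ of [13]. There the design lies in $[0,1]^p$, and one also requires $|\gamma_{k0}|+|\gamma_k^\top x|\le A_\gamma$ and $|[\beta_{k0}]_l|+|[\beta_kx]_l|\le A_\beta$ for all $k,l$ and all $x\in[0,1]^p$.

In place of correct specification, we assume that for some $A\ge\max\{2,A_\beta,A_\Sigma,1/a_\Sigma\}$ and all $i$,
$$\sup_y s_0(y|x_i)\le A^q,\qquad \mathbb E\exp\{|Y_i|^2/(qA^2)\}\le2.\tag{2.1}$$
This covers every Gaussian mixture, with any number of components, whose means lie in $[-2A_\beta,2A_\beta]^q$ and whose precision matrices obey the bounds above. Indeed, take $A=\max\{4,6A_\beta,A_\Sigma,4/a_\Sigma\}$. In each component, $|Y|^2\le8qA_\beta^2+2|Z|^2/a_\Sigma$ with $Z$ standard Gaussian, so Jensen's inequality bounds the expectation by $e^{1/4}(3/4)^{-1/2}<2$. In particular, (2.1) holds in the setting of [13].

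### 2.3. Losses and the Lasso estimator

We use the losses
$$\mathrm{KL}_n(s,t)=\frac1n\sum_{i=1}^n\int s(y|x_i)\ln\frac{s(y|x_i)}{t(y|x_i)}\,dy,\qquad h_n^2(s,t)=\frac1n\sum_{i=1}^n\int\Big(\sqrt{s(y|x_i)}-\sqrt{t(y|x_i)}\Big)^2dy.$$
As in [13], the Lasso is $\hat s=s_{\hat\psi}$, where $\hat\psi=(\hat\eta,\hat\Theta)$ is any measurable choice of
$$\hat\psi\in\operatorname*{argmin}_{\psi\in\Psi}\Big\{-\frac1n\sum_{i=1}^n\ln s_\psi(Y_i|x_i)+\lambda\|\Theta\|_1\Big\}.$$
For $\lambda>0$ the minimum is attained, since the criterion is continuous and coercive. Where $s_0>0$, we put
$$L_\psi(i,y)=\ln\frac{s_0(y|x_i)}{s_\psi(y|x_i)}.$$

## 3. A sharp $l_1$-oracle inequality for the Lasso estimator

Set
$$\tau=\max\{1,\sqrt{A_\Sigma}\},\qquad \lambda_0=\tau\sqrt{\frac{\ln(2p)}n},\qquad M=10qA^3,\qquad r_n=\frac{MKq^2\ln^2\big(nM(1+A_\gamma)\big)}n.$$
The following lemma, proved in Section 6.1, shows that $M$ bounds the scale of the log-likelihood ratios.

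**Lemma 3.1** (Envelope). *Assume (2.1) and let $H(y)=A|y|^2+5qA^3$. For all $i$ and all $\psi=(\eta,\Theta)\in\mathcal E\times\mathcal C$:*

1. *$L_\psi(i,y)\le H(y)$ and $\mathbb Ee^{H(Y_i)/M}\le2$. In particular, $\mathbb EH(Y_i)\le M$ and $\mathrm{KL}_n(s_0,s_\psi)\le M$.*
2. *$-L_\psi(i,Y_i)\le H(Y_i)+\xi_i$, where $\xi_i$ does not depend on $\psi$ and $\mathbb Ee^{\xi_i}\le1$.*
3. *$|L_{(\eta,\Theta)}(i,y)-L_{(\eta',\Theta)}(i,y)|\le2H(y)\|\eta-\eta'\|$ for all $\eta'\in\mathcal E$.*

Our main result is proved in Section 5.3.

**Theorem 3.2** (Sharp $l_1$-oracle inequality). *There are absolute constants $\kappa_0$ and $C$ with the following property. Assume (2.1), let $\lambda=\kappa\lambda_0$ with $\kappa\ge\kappa_0$, and put*
$$\rho=\inf_{\psi\in\Psi}\{\mathrm{KL}_n(s_0,s_\psi)+\lambda\|\Theta\|_1\},\qquad\bar\rho=\rho+r_n.$$
*Then*
$$\mathbb E\,\mathrm{KL}_n(s_0,\hat s)\le\rho+C\big(\sqrt{\rho r_n}+r_n\big)+C\Big(\frac{\bar\rho\ln^2M}{\kappa}\Big)^2.\tag{3.1}$$
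*If moreover*
$$\kappa\ge\kappa_0\min\big\{\sqrt{\bar\rho}\,\ln^2M,\ \sqrt M\big\},\tag{3.2}$$
*then*
$$\mathbb E\,\mathrm{KL}_n(s_0,\hat s)\le\rho+C\big(\sqrt{\rho r_n}+r_n\big).\tag{3.3}$$
*With $h_n^2(s_0,\hat s)$ on the left, (3.3) holds without condition (3.2). Each of these bounds also holds without the expectation, with probability at least $1-4/n$.*

Condition (3.2) is automatic when $\bar\rho\le\ln^{-4}M$. The next theorem, proved in Section 5.7, shows to what extent the conditions on $\kappa$ are necessary.

**Theorem 3.3** (Lower bounds). *There is an absolute constant $c>0$ with the following property. Let $\sigma,R>0$ and suppose that*
$$\ln p\le cn,\qquad \sigma\sqrt{\frac{\ln p}n}\le R\le\min\Big\{A_\beta,\ \sigma,\ c\sigma\sqrt{\frac{p\ln p}n}\Big\}.\tag{3.4}$$
*Then there is a design in $\{0,1\}^p$ for which the following statements hold.*

*(a) Let $K,q\ge1$, $A_\gamma\ge\frac12\ln K$, $A_\Sigma\ge1$ and $\sigma=A_\Sigma^{-1/2}$. For every conditional density estimator $\tilde s$, there is $\psi_0\in\widetilde\Psi$ with $\|\Theta_0\|_1\le R$ such that, under $s_0=s_{\psi_0}$,*
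$$\mathbb E\,\mathrm{KL}_n(s_0,\tilde s)\ge c\lambda_0R.$$

*(b) Let $K=1$, $a_\Sigma=A_\Sigma=1$ and $1\le\sigma^2\le q$. For every estimator $\tilde\psi$ with values in $\mathcal E\times\mathcal C$, there are a density $s_0$ satisfying (2.1) with $A=5(1+A_\beta)$, and $\psi_0\in\widetilde\Psi$ with $\|\Theta_0\|_1\le R$, such that $\mathrm{KL}_n(s_0,s_{\psi_0})=(\sigma^2-1-\ln\sigma^2)/2$ and*
$$\mathbb E\,\mathrm{KL}_n(s_0,s_{\tilde\psi})\ge\mathrm{KL}_n(s_0,s_{\psi_0})+c\sigma\lambda_0R.$$

## 4. Discussion and comparisons

Theorem 3.2 concerns the same estimator and the same loss as [13, Theorem 3.2]. The condition $\lambda\ge\kappa_0\lambda_0$ removes the whole factor $Ke^{2A_\gamma}q^{5/2}(\ln n)^2$ from (1.1). For fixed $A$, even the most demanding case of (3.2) replaces that factor by $\sqrt q$.

The remainder improves as well. The loss never exceeds $M$, so the remainder in (3.3) can always be replaced by $C\sqrt{Mr_n}$. For fixed parameter bounds this has order $\sqrt K\,q^2\ln(nq)/\sqrt n$, to be compared with (1.2). In a correctly specified model with fixed $K,q,\kappa$ and bounded $\|\Theta_0\|_1$, our remainder has order $n^{-3/4}$ up to logarithms, against $n^{-1/2}$ in (1.2).

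The two theorems also determine a minimax rate. In the setting of Theorem 3.3(a), suppose that $r_n\le\lambda_0R\le\ln^{-4}M$. The minimax Kullback–Leibler risk over $\{\psi\in\widetilde\Psi:\|\Theta\|_1\le R\}$ is then
$$R\sqrt{A_\Sigma\ln(2p)/n}$$
up to absolute constants, uniformly in $K$ and $q$. The Lasso with $\lambda=\kappa_0\lambda_0$ attains it without knowing $R$.

To read Theorem 3.3 as a statement about $\lambda$, let $n\to\infty$ with $\ln p\sim\sqrt n$, keeping $\kappa$ and the other quantities fixed. The remainder in (3.3) is then $o(\lambda_0)$. By part (a), inequality (3.3) requires $\kappa\ge c$. By part (b), under misspecification it requires $\kappa\ge c\sigma$, where $\sigma^2\ge1+\rho-o(1)$ and $\sigma^2$ can be as large as $q$. So the first entry of (3.2) is optimal up to the factor $\ln^2M$, and the second has the optimal order in $q$.

The closest work in method is [20]. We take from it the use of Talagrand's comparison theorem to avoid factors of $\ln n$. Its multivariate contraction theorem assumes a pointwise Lipschitz bound on the loss, and its stated constant is exponential in the number of linear predictors. Maurer's inequality [11] avoids such a constant for losses that are Lipschitz in the Euclidean norm. However, the pointwise Euclidean Lipschitz constant of a Gaussian log-likelihood is typically of order $\sqrt q$. We use instead a change of measure, which gives the truncated log-likelihood ratio dimension-free sub-Gaussian increments under any $s_0$.

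Several other ideas are borrowed. Truncation of likelihood ratios is classical; see [21]. Maurey's sampling argument was applied to $l_1$-penalized likelihood, with Hellinger-type losses, in [1]. Proposition 5.3 has the form of a margin bound for voting classifiers; see [16], and especially [9], which combines sampling with Rademacher averages. Its decomposition by the first successful approximation is inspired by [5]. The lower bounds follow the sparse packing method of [15].

Other related results concern different problems. Sharp Kullback–Leibler inequalities for mixture weights over a fixed dictionary are proved in [2]. Oracle inequalities for MoE under squared error, scaling with the number of parameters, are given in [4]. Faster sparse rates are obtained in [17] under a restricted eigenvalue condition, and in [14] for correctly specified location mixtures with known covariance and no covariates. Our results do not contain these.

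Some limitations remain. The constant $\kappa_0$ is not explicit, and, as in [13], the results concern a global minimizer. We do not claim that $r_n$ is optimal: the number of unpenalized parameters is only of order $Kq^2$. Finally, Theorem 3.3(a) needs $A_\gamma\ge\frac12\ln K$, so that one expert can carry half of the mass. It does not exclude a smaller $\lambda$ when all gates are forced to be of order $1/K$.

## 5. Proofs of the oracle inequality and the lower bounds

We cut the log-likelihood ratio into dyadic layers. The bottom layer has dimension-free sub-Gaussian increments. The higher layers have larger increments, but they vanish outside sets of small probability, and Proposition 5.3 exploits this. Concentration then makes the bound uniform in the unpenalized parameters and in the $l_1$ norms of the rows of $\Theta$. Treating the rows separately is what gives $\ln(2p)$ rather than $\ln(2mp)$.

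### 5.1. Additional notation

For a function $f$ on $[n]\times\mathbb R^q$, let
$$P_nf=\frac1n\sum_if(i,Y_i),\qquad Pf=\mathbb EP_nf.$$
Thus $P$ is a probability measure and $PL_\psi=\mathrm{KL}_n(s_0,s_\psi)$. The sub-Gaussian norm is $\|X\|_{\rm sg}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. All processes below are continuous in their parameter, so suprema can be restricted to countable sets.

Let $b$ be the smallest power of two with $b\ge4M\ln n$. For $U\in\{2,b\}$, put
$$x^{[U]}=\max\{-b,\min(x,U)\},\qquad D_U(\psi)=PL_\psi^{[U]}.$$
With $\Lambda=\ln^2M$, define
$$\Gamma_2(\zeta,\varrho)=\zeta,\qquad\Gamma_b(\zeta,\varrho)=\zeta\min\big\{1+\Lambda\sqrt\varrho+\Lambda^2\zeta,\ \sqrt M\big\}.$$
For $\mathbf R=(R_1,\dots,R_m)\in(0,\infty)^m$, write $R=\sum_lR_l$. Let $T_{\mathbf R}$ be the set of matrices whose $l$th row has $l_1$ norm at most $R_l$, for every $l$.

### 5.2. Main propositions

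**Proposition 5.1** (Uniform deviation). *There is an absolute constant $C_1$ such that the following holds with probability at least $1-3/n$. For all $\psi\in\mathcal E\times\mathcal C$ and $U\in\{2,b\}$, we have $P_nL_\psi=P_nL_\psi^{[b]}$ and*
$$D_U(\psi)\le P_nL_\psi+C_1\Big\{\Gamma_U\big(\lambda_0\|\Theta\|_1,\ D_U(\psi)+r_n\big)+\sqrt{D_U(\psi)r_n}+r_n\Big\}.$$

**Proposition 5.2** (Expected suprema). *Fix $U\in\{2,b\}$, $\eta\in\mathcal E$, $\mathbf R$ and $\varrho>0$. If $T=\{\Theta\in T_{\mathbf R}\cap\mathcal C:D_U(\eta,\Theta)\le\varrho\}$ is nonempty, then*
$$\mathbb E\sup_{\Theta\in T}(P-P_n)L^{[U]}_{(\eta,\Theta)}\le C\,\Gamma_U(\lambda_0R,\varrho).$$

**Proposition 5.3** (Layers of small probability). *Let $F_\Theta:[n]\times\mathbb R^q\to(-\infty,2]$ be continuous in $\Theta\in\mathbb R^{m\times p}$, and suppose that*
$$\|F_\Theta(i,Y_i)-F_{\Theta'}(i,Y_i)\|_{\rm sg}\le\alpha|(\Theta-\Theta')x_i|\quad\text{for all }i,\Theta,\Theta'.\tag{5.1}$$
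*Let $T\subset T_{\mathbf R}$ and $\nu\in(0,1]$ satisfy $P(F_\Theta>1/2)\le\nu$ for all $\Theta\in T$. With $\omega=\alpha R\sqrt{\ln(2p)/n}$,*
$$\mathbb E\sup_{\Theta\in T}(P-P_n)(F_\Theta-1)_+\le C\omega\sqrt\nu\,\ln(e/\nu)+C\omega^2\ln^3(e+1/\omega).$$

The proofs use four lemmas, established in Section 6.

**Lemma 5.4** (Increments). *Fix $\eta\in\mathcal E$ and $i$, and write $L_\Theta=L_{(\eta,\Theta)}(i,Y_i)$. For $U\ge1$ and all $\Theta,\Theta'\in\mathbb R^{m\times p}$,*
$$\|L_\Theta\wedge U-L_{\Theta'}\wedge U\|_{\rm sg}\le4\tau\sqrt U\,|(\Theta-\Theta')x_i|.$$
*For $\Theta,\Theta'\in\mathcal C$, we also have $\|L_\Theta-L_{\Theta'}\|_{\rm sg}\le3\tau\sqrt M\,|(\Theta-\Theta')x_i|$.*

**Lemma 5.5** (Clipping). *For $\psi\in\mathcal E\times\mathcal C$:*

1. *$P(L_\psi^{[U]})^2\le2UD_U(\psi)$ for $U\in\{2,b\}$. In particular, $D_U\ge0$.*
2. *$P(L_\psi>U/2)\le6D_b(\psi)/U$ for $2\le U\le b$.*
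3. *$h_n^2(s_0,s_\psi)\le D_2(\psi)$ and $|D_b(\psi)-\mathrm{KL}_n(s_0,s_\psi)|\le r_n$.*

**Lemma 5.6** (Rademacher averages). *Let $X_1,\dots,X_n$ be independent bounded continuous processes on $T\subset T_{\mathbf R}$, with $\|X_i(\Theta)-X_i(\Theta')\|_{\rm sg}\le\sigma_i|(\Theta-\Theta')x_i|$. For independent random signs $\epsilon_i$, independent of the $X_i$,*
$$\mathbb E\sup_{\Theta\in T}\sum_i\epsilon_iX_i(\Theta)\le CR\Big(\ln(2p)\sum_i\sigma_i^2\Big)^{1/2}.$$

**Lemma 5.7** (Sampling). *For every real $N>0$ there is a set $\mathcal N_N$ of at most $(2p)^N$ matrices, determined by $N$ and $\mathbf R$, with the following property. Under (5.1), for each $\Theta\in T_{\mathbf R}$ and $t>0$, some $\Theta'\in\mathcal N_N$ satisfies*
$$P\big(|F_\Theta-F_{\Theta'}|>\alpha Rt\sqrt{8/N}\big)\le4e^{-t}.$$

### 5.3. Proof of Theorem 3.2

Choose $\psi^*\in\Psi$ with $\mathrm{KL}_n(s_0,s_{\psi^*})+\lambda\|\Theta^*\|_1\le\bar\rho$. Apply Lemma A.2 to the single function $-L_{\psi^*}^{[b]}$, with $t=\ln n$, and use Lemma 5.5. With probability at least $1-1/n$,
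$$P_nL_{\psi^*}^{[b]}+\lambda\|\Theta^*\|_1\le\rho':=\rho+C\big(\sqrt{\rho r_n}+r_n\big).$$
We work on the intersection of this event with that of Proposition 5.1.

Write $\hat\zeta=\lambda_0\|\hat\Theta\|_1$ and $D_U=D_U(\hat\psi)$. The definition of the Lasso gives $P_nL_{\hat\psi}+\kappa\hat\zeta\le\rho'$. Hence, for $U\in\{2,b\}$,
$$D_U+\kappa\hat\zeta\le\rho'+C_1\big\{\Gamma_U(\hat\zeta,D_U+r_n)+\sqrt{D_Ur_n}+r_n\big\}.\tag{5.2}$$
It follows that
$$C_1\Gamma_U(\hat\zeta,D_U+r_n)\le\kappa\hat\zeta\quad\Longrightarrow\quad D_U\le\rho+C\big(\sqrt{\rho r_n}+r_n\big).\tag{5.3}$$
Indeed, under this hypothesis (5.2) first gives $D_U\le C\bar\rho$, which we substitute into the square root.

Suppose that $\kappa\ge2C_1$. For $U=2$, (5.3) and Lemma 5.5 prove the Hellinger bound. Since $C_1\sqrt{D_2r_n}\le D_2+C_1^2r_n/4$, inequality (5.2) also gives
$$\hat\zeta\le C_2\bar\rho/\kappa.\tag{5.4}$$
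For $U=b$, bound the minimum in $\Gamma_b$ by its first entry. Absorb $C_1\hat\zeta$ into the left side of (5.2), and apply $xy\le x^2/4+y^2$ to the two terms containing square roots. This yields
$$D_b+r_n\le C_3\big(\bar\rho+\Lambda^2\hat\zeta^2\big).\tag{5.5}$$
The constants $C_2,C_3$ are absolute. Fix $\kappa_0=\max\{C_2,\ C_1(2+\sqrt{2C_3})\}$. There are three cases.

* If $\kappa\ge\kappa_0\sqrt M$, then (5.3) applies directly with $U=b$.
* If $\kappa\ge\kappa_0\Lambda\sqrt{\bar\rho}$, then (5.4) gives $\Lambda\hat\zeta\le\sqrt{\bar\rho}$, and (5.5) gives $D_b+r_n\le2C_3\bar\rho$. Therefore
$$1+\Lambda\sqrt{D_b+r_n}+\Lambda^2\hat\zeta\le\big(2+\sqrt{2C_3}\big)\kappa/\kappa_0\le\kappa/C_1,$$
and (5.3) applies again.
* If $\kappa<\kappa_0\Lambda\sqrt{\bar\rho}$, then $\bar\rho\le\kappa_0^2(\Lambda\bar\rho/\kappa)^2$. By (5.4) and (5.5), $D_b\le C(\Lambda\bar\rho/\kappa)^2$.

Since $\mathrm{KL}_n(s_0,\hat s)\le D_b+r_n$, all the bounds hold with probability at least $1-4/n$. Both losses are at most $M$, so the exceptional event adds at most $4M/n\le r_n$ to their expectations. ∎

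### 5.4. Proof of Proposition 5.1

Let $\mathcal T$ be the event that $H(Y_i)\le3M\ln n$ and $\xi_i\le2\ln n$ for all $i$. By Lemma 3.1, $\mathbb P(\mathcal T^c)\le2/n^2+1/n\le2/n$. On $\mathcal T$, every $|L_\psi(i,Y_i)|$ is at most $b$, so
$$P_nL_\psi^{[2]}\le P_nL_\psi^{[b]}=P_nL_\psi.$$
It therefore suffices to bound $(P-P_n)L_\psi^{[U]}$.

The set $\mathcal E$ lies in a ball of radius $A+A_\gamma$ in a normed space of dimension at most $3Kq^2$. By comparison of volumes, it contains a $1/n$-net $\mathcal E'$ with at most $(1+2n(A+A_\gamma))^{3Kq^2}$ points. Consider all quadruples $(U,\eta',\mathbf R,\varrho)$ with
$$U\in\{2,b\},\qquad\eta'\in\mathcal E',\qquad n\lambda_0R_l\in[2bn+1]\ \text{ for all }l,\qquad n\varrho\in[bn].$$
Let $Q$ be their number and put $t=\ln(nQ)$. Then $t\le CKq^2\ln(nM(1+A_\gamma))$, so $bt/n\le Cr_n$.

Apply Proposition 5.2, Lemma 5.5(1), Lemma A.2 and a union bound. With probability at least $1-1/n$, for every quadruple and every $\Theta$ in the corresponding set $T$,
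$$(P-P_n)L^{[U]}_{(\eta',\Theta)}\le C\big\{\Gamma_U(\lambda_0R,\varrho)+\sqrt{\varrho r_n}+r_n\big\}.\tag{5.6}$$

Suppose that this event and $\mathcal T$ both occur. Take $\psi=(\eta,\Theta)$ and put $\zeta=\lambda_0\|\Theta\|_1$. If $\zeta>2b$, the claim follows from $(P-P_n)L_\psi^{[U]}\le2b$ and $\Gamma_U(\zeta,\cdot)\ge\zeta$.

Otherwise, choose a quadruple with $\|\eta-\eta'\|\le1/n$, $\Theta\in T_{\mathbf R}$, $\lambda_0R\le\zeta+m/n$, and $0\le\varrho-D_U(\eta',\Theta)\le1/n$. By Lemma 3.1(3), replacing $\eta$ by $\eta'$ changes $PL^{[U]}$ by at most $2M/n$ and $P_nL^{[U]}$ by at most $2b/n$. In particular, $\varrho\le D_U(\psi)+r_n$. Considering $\zeta\ge m/n$ and $\zeta<m/n$ separately gives
$$\Gamma_U(\zeta+m/n,\varrho)\le4\Gamma_U(\zeta,\varrho)+2\sqrt M\,m/n.$$
All these additive errors are at most $Cr_n$, so (5.6) proves the claim. ∎

### 5.5. Proof of Proposition 5.2

Write $L_\Theta=L_{(\eta,\Theta)}$ and $\zeta=\lambda_0R$. We use the standard symmetrization inequality
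$$\mathbb E\sup_f(P-P_n)f\le\frac2n\,\mathbb E\sup_f\sum_i\epsilon_if(i,Y_i).\tag{5.7}$$
The function $L^{[2]}$ is a 1-Lipschitz function of $L\wedge2$, and $L^{[b]}$ is a 1-Lipschitz function of $L$. Lemmas 5.4 and 5.6 therefore give the bound $C\zeta$ for $L^{[2]}$ and the bound $C\sqrt M\zeta$ for $L^{[b]}$.

It remains to obtain the first entry in $\Gamma_b$. From now on $D_b\le\varrho$ on $T$, and $U$ runs over $\{2,4,8,\dots,b/2\}$. We have
$$L_\Theta^{[b]}=L_\Theta^{[2]}+\sum_UU\,(F^U_\Theta-1)_+,\qquad F_\Theta^U=\frac{L_\Theta\wedge2U}U.$$
The first term contributes $C\zeta$, as above. By Lemma 5.4, $F^U$ satisfies (5.1) with $\alpha=\tau\sqrt{32/U}$.

For $\Theta\in T$, the probability $P(F_\Theta^U>1/2)=P(L_\Theta>U/2)$ is at most
$$\nu_U=\begin{cases}\min\{1,\ 6\varrho/U+U^{-2}\},&U\le M^2,\\ U^{-2},&U>M^2.\end{cases}$$
The first case is Lemma 5.5(2). In the second, Lemma 3.1 and $M\ge80$ give the bound $2e^{-U/(2M)}\le2e^{-\sqrt U/2}\le U^{-2}$.

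Put $U_*=(M+1/\zeta)^2$. A layer with $U>U_*$ contributes at most $U\nu_U=1/U$, since its empirical mean is nonnegative. Together these layers contribute at most $2/U_*\le2\zeta$.

For $U\le U_*$, apply Proposition 5.3 with $\omega=\zeta\sqrt{32/U}$. Since $\ln(e/\nu_U)\le4\ln U$, the layer contributes at most
$$C\zeta\big(\sqrt\varrho\,\mathbf 1_{\{U\le M^2\}}+U^{-1/2}\big)\ln U+C\zeta^2\ln^3(M+1/\zeta).$$
Summing over the powers of two up to $U_*$ gives
$$C\zeta\big(1+\sqrt\varrho\,\ln^2M\big)+C\zeta^2\ln^4(M+1/\zeta).$$
Finally, $\ln(M+1/\zeta)\le\ln M+\ln(1+1/\zeta)$ and $\zeta\ln^4(1+1/\zeta)\le C$. So the last term is at most $C\zeta(1+\Lambda^2\zeta)$. ∎

### 5.6. Proof of Proposition 5.3

Write $\varphi_\Theta=(F_\Theta-1)_+\in[0,1]$, $z=\ln(e/\nu)\ge1$ and $\ell=\ln(e+1/\omega)$. If $z>2\ell$, then $(P-P_n)\varphi_\Theta\le\nu\le e\omega^2$ and we are done. Otherwise, let $J\ge0$ be the least integer with $2^Jz\ge\ell$. Then $2^Jz\le2\ell$.

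*Step 1: covering the support by sets from small families.* For $0\le j\le J$, put
$$\delta_j=\frac{2^{-j/2}}{16},\qquad t_j=\frac12+2\sum_{l<j}\delta_l+\delta_j,\qquad N_j=\frac{8\alpha^2R^2(2^{j+1}z)^2}{\delta_j^2}.$$
Then $t_0-\delta_0=1/2$, $t_j-t_{j-1}=\delta_j+\delta_{j-1}$ and $t_j+\delta_j<1$.

For $\Theta\in T$, Lemma 5.7 provides $\Theta_j\in\mathcal N_{N_j}$ such that
$$E_j=\{|F_\Theta-F_{\Theta_j}|>\delta_j\}\quad\text{satisfies}\quad P(E_j)\le4\exp(-2^{j+1}z).$$
Define the subsets $G_j=\{F_{\Theta_j}>t_j\}$ and $B_j=G_j\setminus\bigcup_{l<j}G_l$ of $[n]\times\mathbb R^q$. The three properties of the thresholds give, respectively,
$$B_0\subset\{F_\Theta>1/2\}\cup E_0,\qquad B_j\subset E_j\cup E_{j-1}\quad(j\ge1),\qquad\{F_\Theta>1\}\setminus G_J\subset E_J.$$
Hence $P(B_j)\le8\exp(-2^jz)$ for every $j$. Also $P(E_J)\le4e^{-2\ell}\le4\omega^2$.

Let $\mathcal B_j$ be the family of the sets $B_j$ obtained as $\Theta$ ranges over $T$. This family is not random. Since $B_j$ is determined by $(\Theta_0,\dots,\Theta_j)$,
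$$\ln|\mathcal B_j|\le\ln(2p)\sum_{l\le j}N_l\le Cn\omega^2z^28^j.\tag{5.8}$$
Put $Z_B=\sup_{\Theta\in T}(P-P_n)(\varphi_\Theta\mathbf 1_B)$. The $B_j$ are disjoint, their union contains $G_J$, and $0\le\varphi_\Theta\le1$. Therefore
$$\sup_{\Theta\in T}(P-P_n)\varphi_\Theta\le\sum_{j=0}^J\max_{B\in\mathcal B_j}Z_B+4\omega^2.\tag{5.9}$$

*Step 2: one fixed set.* Fix $B$. Let $I=\{i:(i,Y_i)\in B\}$ and $\pi_i=\mathbb P(i\in I)$. Conditionally on $I$, the $Y_i$ are still independent.

If $\mathbb Ee^{X^2}\le2$, then the conditional expectation of $e^{X^2}$ given an event of probability $\pi_i$ is at most $2/\pi_i$. By Jensen's inequality, such conditioning multiplies sub-Gaussian norms by at most $\sqrt{\log_2(2/\pi_i)}$.

Apply (5.7), and then Lemma 5.6 conditionally on $I$, with $\sigma_i=\alpha\sqrt{\log_2(2/\pi_i)}$ for $i\in I$ and $\sigma_i=0$ otherwise. The concavity of $\sqrt x$ and of $x\log_2(2/x)$ gives
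$$\mathbb EZ_B\le C\omega\Big(\frac1n\sum_i\pi_i\log_2\frac2{\pi_i}\Big)^{1/2}\le C\omega\Big(P(B)\log_2\frac2{P(B)}\Big)^{1/2}.$$
For $B\in\mathcal B_j$, this is at most $C\omega\sqrt{2^jz}\,\exp(-2^{j-1}z)$.

*Step 3: summation.* We have $P(\varphi_\Theta\mathbf 1_B)^2\le P(B)$. The last assertion of Lemma A.2, together with (5.8), gives
$$\mathbb E\max_{B\in\mathcal B_j}Z_B\le C\omega z\,8^{j/2}\exp(-2^{j-1}z)+C\omega^2z^28^j.$$
Since $z\ge1$, the first terms sum to at most $C\omega ze^{-z/2}\le C\omega\sqrt\nu\,\ln(e/\nu)$. The second terms sum to at most $C\omega^2(2^Jz)^3\le C\omega^2\ell^3$. Inequality (5.9) completes the proof. ∎

### 5.7. Proof of Theorem 3.3

*Design and hypotheses.* Condition (3.4) forces $p\ge c^{-2}$. Put
$$a=\frac\sigma8\sqrt{\frac{\ln p}n},\qquad d=\Big\lfloor\frac R{2a}\Big\rfloor,\qquad p'=\lfloor p/2\rfloor.$$
For small enough $c$, (3.4) gives $1\le R/(4a)\le d\le\sqrt p$ and $d\ln p\le n/100$. By Lemma A.3, there is a family $\mathcal V$ of $d$-subsets of $[p']$ with $|V\triangle V'|\ge d/2$ for distinct members and
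$$\tfrac1{15}\,d\ln p\le\ln|\mathcal V|\le d\ln p.$$

Draw independent signs $\epsilon_{ij}$, and let $\mu_V(i)=a\sum_{j\in V}\epsilon_{ij}$. Write $\|\mu\|_n^2=n^{-1}\sum_i|\mu(i)|^2$. For $V\ne V'$, the variables $W_i=(\mu_V(i)-\mu_{V'}(i))^2$ are independent, with mean $w\ge a^2d/2$ and second moment at most $3w^2$. Thus $\mathbb Ee^{-tW_i}\le\exp(-tw+3t^2w^2/2)$ for $t>0$. Taking $t=1/(6w)$ gives
$$\mathbb P\big(\|\mu_V-\mu_{V'}\|_n^2\le w/2\big)\le e^{-n/24}.$$
We have $|\mathcal V|^2e^{-n/24}<1/2$. By a union bound and Markov's inequality, some choice of signs satisfies
$$\min_{V\ne V'}\|\mu_V-\mu_{V'}\|_n^2\ge\frac{a^2d}4\ge\frac{aR}{16},\qquad\frac1{|\mathcal V|}\sum_V\|\mu_V\|_n^2\le2a^2d.\tag{5.10}$$

Fix these signs. For $j\in[p']$, set $x_{ij}=(1+\epsilon_{ij})/2$ and $x_{i,p'+j}=(1-\epsilon_{ij})/2$, and set any remaining coordinate to zero. Let $\theta_V$ equal $a$ on $V$, $-a$ on $p'+V$, and zero elsewhere. Then $\theta_V^\top x_i=\mu_V(i)$, $\|\theta_V\|_1\le R$, and $|\theta_V^\top x|\le R/2$ on $[0,1]^p$.

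Let $e_1$ be the first basis vector of $\mathbb R^q$. In case (a), put $g=K/(2K-1)\ge1/2$ and take
$$s_V(\cdot|x_i)=g\,\mathcal N(\mu_V(i)e_1,\sigma^2I)+(1-g)\,\mathcal N(0,\sigma^2I).$$
This density comes from a parameter in $\widetilde\Psi$. Its first gating intercept is $\frac12\ln K$, the others are $-\frac12\ln K$, and $\theta_V$ is the only nonzero row of $\Theta$. In case (b), take
$$s_V(\cdot|x_i)=\mathcal N\big(\mu_V(i)e_1,\ \mathrm{diag}(\sigma^2,1,\dots,1)\big).$$

*Testing.* In both cases, the Kullback–Leibler divergence of the law of the sample under $s_V$ from its law with $\mu=0$ is at most $n\|\mu_V\|_n^2/(2\sigma^2)$. In case (a) this uses convexity. By (5.10), its average over $V$ is at most $d\ln p/64\le\frac14\ln|\mathcal V|$.

By Fano's inequality, every estimator of $V$ has average error probability at least $3/4-\ln2/\ln|\mathcal V|\ge1/2$. So if the hypotheses are $\Delta$-separated in a pseudometric, every estimator has expected squared distance at least $\Delta^2/8$ under one of them.

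*Case (a).* Since $|\mu_V(i)-\mu_{V'}(i)|\le\sigma$, the total variation distance between $s_V(\cdot|x_i)$ and $s_{V'}(\cdot|x_i)$ is at least $|\mu_V(i)-\mu_{V'}(i)|/(6\sigma)$. Use the root mean square over $i$ of the total variation distances as the pseudometric. Pinsker's inequality and (5.10) give a Kullback–Leibler risk of at least a constant multiple of $aR/\sigma^2$, which is of order $\lambda_0R$.

*Case (b).* If $\psi$ has mean $v(i)$ at $x_i$, then
$$\mathrm{KL}_n(s_V,s_\psi)=\tfrac12(\sigma^2-1-\ln\sigma^2)+\tfrac12\|v-\mu_Ve_1\|_n^2.$$
Let $\psi_0$ have mean $(\theta_V^\top x)e_1$ and zero gating parameters. For some $V$, the expected excess risk is at least a constant multiple of $aR$, which is of order $\sigma\lambda_0R$.

To check (2.1), note that $s_V\le1$ and $|Y_i|^2/q\le2A_\beta^2+3W$, where $W$ is a convex combination of squared standard Gaussian variables. For $A=5(1+A_\beta)$, Jensen's inequality bounds the expectation in (2.1) by $e^{2/25}(19/25)^{-1/2}<2$. ∎

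## 6. Proofs of technical lemmas

### 6.1. Proof of Lemma 3.1

At the design points, $|v_k|^2\le4qA^2$, so $|y-v_k|^2\le2|y|^2+8qA^2$. A mixture is at least its smallest component. Hence
$$L_\psi(i,y)\le q\ln A+\frac q2\ln(2\pi A)+A|y|^2+4qA^3\le H(y).$$
Since $H(y)/M=1/2+|y|^2/(10qA^2)$, Jensen's inequality gives $\mathbb Ee^{H(Y_i)/M}\le e^{1/2}2^{1/10}\le2$. This proves (1).

For (2), let $\xi_i=-|Y_i|^2-q-\ln s_0(Y_i|x_i)$. Then $\mathbb Ee^{\xi_i}\le e^{-q}\pi^{q/2}\le1$. Since $s_\psi\le A^{q/2}$,
$$-L_\psi(i,Y_i)\le\frac q2\ln A+|Y_i|^2+q+\xi_i\le H(Y_i)+\xi_i.$$

For (3), differentiate along the segment from $\eta$ to $\eta'$. The derivative of $\ln s_\psi$ is a convex combination of the derivatives of $\ln(g_k\phi(y;v_k,\Omega_k^{-1}))$. In absolute value, each of these is at most $\|\eta-\eta'\|$ times
$$2+A\sqrt q\,|y-v_k|+\tfrac12qA+\tfrac12|y-v_k|^2\le2+qA+A|y-v_k|^2\le2H(y).\qquad∎$$

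### 6.2. Proof of Lemma 5.4

Fix the precision matrices. Write $s_u$ for the mixture with gating scores and means $u\in\mathbb R^m$, and put $L(u)=\ln(s_0(\cdot|x_i)/s_u)$. For a unit vector $h=(h_k^w,h_k^v)_k$, let $S=\partial_h\ln s_u$.

First suppose that $Y$ is drawn from $s_u$, with latent label $k$. Then $S(Y)$ is the conditional expectation, given $Y$, of
$$S^{\rm c}=\Big(h_k^w-\sum_lg_lh_l^w\Big)+\big\langle h_k^v,\Omega_k(Y-v_k)\big\rangle.$$
The first term is centered and lies in an interval of length at most $\sqrt2|h^w|$. Given $k$, the second is a centered Gaussian variable with variance at most $A_\Sigma|h^v|^2$. Hoeffding's lemma and Jensen's inequality give $\int e^{tS}s_u\le e^{t^2\tau^2/2}$ for all real $t$. Averaging over $t\sim\mathcal N(0,1/(2\tau^2))$ gives $\int e^{S^2/(4\tau^2)}s_u\le\sqrt2$.

Now return to $Y_i\sim s_0(\cdot|x_i)$. Since $s_0e^{-L(u)}=s_u$ on $\{s_0>0\}$,
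$$\mathbb E\exp\Big(\frac{S^2}{4\tau^2}-L(u)\Big)\le\sqrt2.\tag{6.1}$$
For $U\ge1$, it follows that
$$\mathbb E\exp\Big(\frac{S^2\mathbf 1_{\{L(u)\le U\}}}{4\tau^2}\Big)\le1+\sqrt2e^U\le e^{2U}.$$
Jensen's inequality with the power $1/(4U)$ yields $\|S\mathbf 1_{\{L(u)\le U\}}\|_{\rm sg}\le4\tau\sqrt U$. Along a segment in direction $h$, the function $L(u)\wedge U$ is absolutely continuous, with derivative bounded by $|S|\mathbf 1_{\{L(u)\le U\}}$. Integrating and using Minkowski's inequality proves the first claim.

If $u=u_0+\Theta x_i$ with $\Theta\in\mathcal C$, then $\mathbb Ee^{L(u)/M}\le2$. The Cauchy–Schwarz inequality, Jensen's inequality and (6.1) give
$$\mathbb Ee^{S^2/(8\tau^2M)}\le\Big(\mathbb Ee^{(S^2/(4\tau^2)-L(u))/M}\Big)^{1/2}\Big(\mathbb Ee^{L(u)/M}\Big)^{1/2}\le2.$$
So $\|S\|_{\rm sg}\le3\tau\sqrt M$. Integration along a segment in the convex set $\mathcal C$ proves the second claim. ∎

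### 6.3. Proof of Lemma 5.5

Write $L=L_\psi$, $\chi(x)=x-1+e^{-x}$ and $\chi_U(x)=x^{[U]}-1+e^{-x}$. Since $Pe^{-L}\le1$, we have $P\chi_U(L)\le D_U$.

The ratio $\chi(x)/x^2=\int_0^1(1-t)e^{-tx}dt$ is decreasing, and $\chi(U)\ge U/2$ for $U\ge2$. For $x\le U$, this gives
$$\chi_U(x)\ge\chi(x^{[U]})\ge(x^{[U]})^2/(2U).$$
For $x>U$, the same lower bound follows from $\chi_U(x)\ge U-1$. This proves (1).

For (2), let $x>U/2\ge1$. If $x\le b$, convexity gives $\chi_b(x)\ge x\chi(1)=x/e\ge U/6$. If $x>b$, then $\chi_b(x)\ge b-1\ge U/6$. Since $\chi_b\ge0$, Markov's inequality applies.

For (3), the inequality $x^{[2]}\ge2(1-e^{-x/2})$ gives $D_2\ge h_n^2$. Finally,
$$P|L-L^{[b]}|\le P\big(Me^{(L-b)/M}+e^{-L-b}\big)\le2Me^{-b/M}+e^{-b}\le r_n.\qquad∎$$

### 6.4. Proof of Lemma 5.6

Let $Z_1,\dots,Z_n$ be independent standard Gaussian vectors in $\mathbb R^m$, and put $G_\Theta=\sum_i\sigma_i\langle Z_i,\Theta x_i\rangle$. The variables $\epsilon_i(X_i(\Theta)-X_i(\Theta'))$ are independent, centered and sub-Gaussian. The sub-Gaussian norm of their sum is therefore at most
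$$C\Big(\sum_i\sigma_i^2|(\Theta-\Theta')x_i|^2\Big)^{1/2}=C\|G_\Theta-G_{\Theta'}\|_{L^2}.$$
By Lemma A.1, it suffices to note that
$$\mathbb E\sup_{\Theta\in T_{\mathbf R}}G_\Theta=\sum_{l=1}^mR_l\,\mathbb E\max_{j\le p}\Big|\sum_i\sigma_iZ_{il}x_{ij}\Big|\le R\Big(2\ln(2p)\sum_i\sigma_i^2\Big)^{1/2}.\qquad∎$$

### 6.5. Proof of Lemma 5.7

Let $n_l=\lfloor NR_l/R\rfloor$, and let $e_1,\dots,e_p$ be the canonical basis of $\mathbb R^p$. Row $l$ of $\Theta$ is the mean of a distribution on the $2p$ points $\pm R_le_j$. Define row $l$ of a random matrix $\Theta'$ as the average of $n_l$ independent draws from this distribution, or as zero if $n_l=0$. The draws are independent of the data. Let $\mathcal N_N$ contain all matrices of this form. Since $\sum_ln_l\le N$, there are at most $(2p)^N$ of them.

Fix $i$. Put $\Delta=(\Theta'-\Theta)x_i$ and $\sigma_l^2=2R_lR/N$. If $n_l\ge1$, Hoeffding's lemma shows that $\Delta_l$ is sub-Gaussian with variance proxy $R_l^2/n_l\le\sigma_l^2$. If $n_l=0$, then $\Delta_l^2\le R_l^2\le\sigma_l^2$. In both cases $\mathbb Ee^{\Delta_l^2/(4\sigma_l^2)}\le\sqrt2$. Since $\sum_l\sigma_l^2=2R^2/N$, convexity of the exponential gives
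$$\mathbb E\exp\{N|\Delta|^2/(8R^2)\}\le\sqrt2.$$

Thus $|\Delta|\le R\sqrt{8t/N}$ except with probability at most $2e^{-t}$. Conditionally on $\Theta'$, (5.1) gives $|F_\Theta(i,Y_i)-F_{\Theta'}(i,Y_i)|\le\alpha|\Delta|\sqrt t$ except with probability at most $2e^{-t}$. Averaging over $i$ shows that the claimed bound holds on average over $\Theta'$. It therefore holds for some realization of $\Theta'$. ∎

## 7. Conclusions

For soft-max-gated Gaussian MoE models, the regularization parameter of ordinary linear regression is enough for the Lasso, whatever the number of experts and the dimension of the response. When the oracle risk and $r_n$ are small, it gives a Kullback–Leibler oracle inequality with leading constant one. An extra factor of order $\sqrt q$ covers all remaining cases, and it is unavoidable under strong misspecification. The optimal order of $r_n$, and whether the factor $\ln^2M$ in (3.2) is needed, remain open.

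## Appendix A. Technical results

**Lemma A.1** (Comparison theorem; [18, Theorem 2.1.5]). *Let $(X_t)$ be a centered separable process and $(G_t)$ a centered separable Gaussian process on the same index set. If $\|X_t-X_{t'}\|_{\rm sg}\le\|G_t-G_{t'}\|_{L^2}$ for all $t,t'$, then $\mathbb E\sup_tX_t\le C\,\mathbb E\sup_tG_t$.*

**Lemma A.2** (Concentration; from [8, Theorem 1.1]). *Let $Z=\sup_f(P-P_n)f$, where $f$ ranges over a countable class with $|f|\le B$ and $Pf^2\le v$. For $t>0$,*
$$\mathbb P\big(Z>2\,\mathbb EZ+\sqrt{2vt/n}+8Bt/n\big)\le e^{-t}.$$
*Consequently, for $N$ such suprema with the same $B$ and $v$,*
$$\mathbb E\max_{l\le N}Z_l\le2\max_{l\le N}\mathbb EZ_l+C\Big(\sqrt{\frac{v\ln N}n}+\frac{B\ln N}n\Big).$$

The cited theorem allows independent observations with different distributions. For $W=nZ/(2B)$ and $w=nv/(4B^2)+2\,\mathbb EW$, it gives $\mathbb P(W\ge\mathbb EW+x)\le\exp\{-x^2/(2w+3x)\}$. To get the first assertion, take $x=\sqrt{2wt}+3t$ and use $2\sqrt{t\,\mathbb EW}\le\mathbb EW+t$. The second follows by a union bound and integration when $N\ge2$, and from $\mathbb EZ\ge0$ when $N=1$.

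**Lemma A.3** (Sparse packing; [10, Lemma 4.10]). *If $p'\ge4d$, there is a family $\mathcal V$ of $d$-subsets of $[p']$ with $|V\triangle V'|\ge d/2$ for distinct members and $\ln|\mathcal V|\ge0.233\,d\ln(p'/d)$.*
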